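# The Price of Smoothing a Sliding Mode Control with a Non-Positive-Definite Uncertain Gain Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far chattering suppression by smooth feedback extends when the high-frequency gain matrix (HFGM) is uncertain and not positive definite. The sliding variables are modeled by $m$ integrators. Their constant HFGM lies in a compact convex set of nonsingular matrices with condition number at most $\kappa$, so that a sliding mode can always be enforced. For all $m\ge4$ and all large $\kappa$, a polytope is constructed on which every time-invariant controller with a robustly stable linearization needs $\Omega(m\kappa)$ states. Whatever its order, its stiffness, the ratio of the largest pole modulus to the smallest decay rate over the polytope, is $e^{\Omega(\kappa)}$. An explicit linear controller attains $O(m\kappa)$ and $e^{O(\kappa)}$ on every such set, while a continuous nonsmooth controller needs only $m$ states. The construction also shows that the uncertainty threshold 1 of Feng, Sha, Lu and He is sharp for smooth static laws. For an unstable plant, differentiability of a time-invariant controller can reduce the admissible sampling period from $\Omega(\kappa^{-2})$ to $e^{-\Theta(\kappa)}$ time constants.**

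## I. Introduction

In an affine dynamic system, the input acts on the sliding variables through a matrix $G$, the HFGM. A sliding mode control (SMC) is commonly designed in two stages. A discontinuous law first drives the sliding variables to zero for all admissible $G$, and the discontinuity is then smoothed to remove chattering. The second stage is usually regarded as routine.

Many designs rely on a constant matrix $K$ that makes every $GK$ Hurwitz. Cunha et al. [2] took such a matrix as prior knowledge. Geromel et al. [3] computed relay and unit vector gains for polytopes of input matrices from inequalities that imply this property. Feng et al. [1] wrote $G=M(I+F)Q$ and bounded $F$ entrywise by an upper bound matrix (UBM) $\bar F$. They obtained an SMC from a nonlinear vector equation when an induced norm of $\bar F$ is less than 1, and suppressed chattering by a static boundary layer. The first stage does not need this threshold, since a min-max law in the manner of Gutman [4] handles every compact convex set of nonsingular gains. The question is whether the second stage can follow, and at what cost.

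The closest earlier results separate linear from nonlinear feedback. Petersen [5] did so for quadratic stabilization, and Blanchini and Megretski [6] for time-varying uncertainty. For constant uncertainty, Shakouri et al. [7] showed that some compact sets of discrete-time plants admit no linear dynamic stabilizer; their example is a nonconvex pair with opposite input signs. Smith and Sondergeld [8] showed that the plant order does not bound the order of a stable compensator. These works do not give the cost of smoothness for a constant gain in a convex set.

In this paper, that cost is determined up to absolute constants, for $m\ge4$ inputs, large condition number $\kappa$, and time-invariant controllers with a robustly stable linearization. The worst-case order is $\Theta(m\kappa)$, and the logarithm of the worst-case stiffness is $\Theta(\kappa)$. The constants are explicit but not optimized. The lower bounds hold although every plant is a minimum-phase bank of integrators with its whole state measured.

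Three classical ideas are used. The Schwarz–Pick lemma is applied to parameter uncertainty as in Khargonekar and Tannenbaum [9]. The order is bounded through the rank of a Loewner kernel [10]. The matching controller has geometrically spaced break frequencies, as in approximations of fractional-order elements [11]. The main new ingredient is a convex set of gains that forces every multivariable closed-loop transfer matrix to vary slowly.

Section II gives the model. Section III proves the lower bounds and constructs the matching controller. Section IV treats static boundary layers and sampled control, and Section V concludes. The lemmas are proved in the Appendices.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\mathbb C_+=\{p:\operatorname{Re}p>0\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\rho$ is the spectral radius, and $\mathbb B(t)$ is the set of real $m\times m$ matrices of norm at most $t$. Finally, $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

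## II. Prerequisite Knowledge

Consider the sliding dynamics
$$\dot s=G(u-w),\qquad s,u,w\in\mathbb R^m, \tag{1}$$
where the gain $G\in\mathcal G$ and the load $w$ are unknown constants. This is the model of [1] with constant coefficients, so a lower bound for (1) also restricts every method for the general model.

**Assumption 1.** *The set $\mathcal G$ is* regular*: it is compact and convex, and all its members are nonsingular.*

Let $\kappa(\mathcal G)=\max_{\mathcal G}\|G\|\cdot\max_{\mathcal G}\|G^{-1}\|$. When designing a controller for a set with $\kappa(\mathcal G)\le\kappa$, we scale the input so that
$$\|G^{-1}\|\le1,\qquad\|G\|\le\kappa,\qquad G\in\mathcal G. \tag{2}$$

A controller of order $n\ge0$ has the form
$$\dot z=f(s,z),\qquad u=g(s,z),\qquad z\in\mathbb R^n. \tag{3}$$
An *operating point* for the load $w$ is a point where $f=0$ and $g=w$. It is an equilibrium for every $G$, and it need not satisfy $s=0$. If $f$ and $g$ are differentiable there, the closed-loop Jacobian is
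$$\mathcal A(G)=\begin{bmatrix}GD&GC\\B&A\end{bmatrix}, \tag{4}$$
where $A,B,C,D$ do not depend on $G$.

**Definition 1.** *A* smooth regulator *for $\mathcal G$ is a controller (3), together with one operating point at which it is differentiable, such that every $\mathcal A(G)$, $G\in\mathcal G$, is nonsingular and has no eigenvalue in $\mathbb C_+$. Its* stiffness *is $\beta/\alpha\in[1,\infty]$, where $\beta$ is the maximum of $|\lambda|$ and $\alpha$ is the minimum of $-\operatorname{Re}\lambda$ over the eigenvalues of all these matrices.*

The definition concerns a single load and is weaker than robust exponential stability. The next lemma relates it to chattering.

**Lemma 1.** *Let $f,g$ be $C^\infty$ near an operating point, and let $\mathcal A(G_*)$ be Hurwitz for some $G_*\in\mathcal G$. If this is not a smooth regulator, then for some constant $G\in\mathcal G$ the closed loop has a periodic solution, not necessarily attracting, on which $u$ is not constant.*

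**Proof.** See Appendix A.

For comparison, we record what nonsmooth feedback achieves by the standard min-max argument. Assume (2), and let $\pi(s)$ be the point of least norm in the compact convex set $\{G^Ts:G\in\mathcal G\}$. It is continuous in $s$, and it satisfies $\|\pi(s)\|\ge\|s\|$ and $s^TG\pi(s)\ge\|\pi(s)\|^2$. Hence the continuous function $\nu(s)=-\|s\|\pi(s)/\|\pi(s)\|$, with $\nu(0)=0$, satisfies
$$\|\nu(s)\|=\|s\|,\qquad s^TG\nu(s)\le-\|s\|^2,\qquad G\in\mathcal G. \tag{5}$$
The SMC $u=\varrho\,\nu(s)/\|s\|$ therefore reaches $s=0$ in finite time if $\varrho>\kappa\|w\|$.

The load can also be rejected by the continuous controller
$$u=z+\nu(s),\qquad\dot z=\nu(s)/2. \tag{6}$$
Indeed, with $y=G(z-w)-s/2$, the loop becomes $\dot s=G\nu(s)+y+s/2$ and $\dot y=-y/2-s/4$. By (5), the vector $\xi=(s,2y)$ satisfies
$$\frac{d}{dt}\|\xi\|^2\le-\|\xi\|^2,\qquad\|\dot\xi\|\le(\kappa+1)\|\xi\|.$$
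Thus (6) has $m$ states, and its ratio of speed to decay rate is at most $2(\kappa+1)$. In general, it is not differentiable at its operating points.

## III. The Limits of Smooth Control

### A. Basic theories

Let $m\ge4$, $k=\lfloor m/4\rfloor$ and $0<\varepsilon\le1/4$. Put
$$e_1=\begin{bmatrix}1\\0\end{bmatrix},\quad e_2=\begin{bmatrix}0\\1\end{bmatrix},\quad e_3=\frac{e_1+e_2}{\sqrt2},\quad e_4=\frac{e_1-e_2}{\sqrt2},$$
with signs $\sigma_1=\sigma_2=1$ and $\sigma_3=\sigma_4=-1$. These vectors form two orthonormal bases, so
$$\sum_{r=1}^4\sigma_re_re_r^T=0. \tag{7}$$
For $v\in\mathbb R^k$, let $U_r(v)$ be the matrix $e_r\otimes v\otimes I_2$, completed by zero rows to size $m\times2$. Let $W_r=I_2+\sigma_r\varepsilon J$.

**Definition 2.** *Let $\mathcal S_\varepsilon$ be the convex hull of $I_m$ and the matrices*
$$G_r(v)=I_m-\tfrac{10}{9}U_r(v)W_rU_r(v)^T,\qquad r\in[4],\quad\|v\|=1. \tag{8}$$
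*Let $\mathcal P_\varepsilon$ be any polytope with*
$$\mathcal S_\varepsilon+\mathbb B(\varepsilon/40)\subset\mathcal P_\varepsilon\subset\mathcal S_\varepsilon+\mathbb B(3\varepsilon/80).$$

The convex hull of a sufficiently fine finite net in the larger set is such a polytope. Along the segment from $I$ to $G_r(v)$, the gain on one plane reverses, and it avoids zero by a small rotation. The direction of that rotation is opposite for the two bases in (7).

**Lemma 2.** *Every $G\in\mathcal S_\varepsilon$ satisfies $\|G\|\le1$ and $\|G^{-1}\|\le20/\varepsilon$. The polytope $\mathcal P_\varepsilon$ is regular, and $\kappa(\mathcal P_\varepsilon)\le100/\varepsilon$.*

**Proof.** See Appendix B.

For any matrices of the form (4), let $\mathcal B=[I_m\ \ 0]^T$, $\mathcal C=[D\ \ C]$, and
$$T(p)=-\mathcal C\,(pI-\mathcal A(I))^{-1}\mathcal B.$$
Since $\mathcal A(G)=\mathcal A(I)+\mathcal B(G-I)\mathcal C$, we have
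$$\det(pI-\mathcal A(G))=\det(pI-\mathcal A(I))\,\det\big(I+(G-I)T(p)\big). \tag{9}$$
Clearly $T(\infty)=0$. If $\mathcal A(I)$ is nonsingular, then $\mathcal C=\mathcal B^T\mathcal A(I)$ gives $T(0)=I$. The next two lemmas limit the speed at which $T$ can leave the identity.

**Lemma 3.** *Let $Z:\mathbb C_+\to\mathbb C^{2\times2}$ be holomorphic and real on $(0,\infty)$. Suppose that no $Z(q)$ has an eigenvalue in $[9/10,\infty)$, and put $x=\frac12\operatorname{tr}Z$. If $p>0$ and $x(p)\ge9/10$, then $Z(p)$ has eigenvalues $x(p)\pm\mathrm i\eta$ with $\eta>0$, and*
$$p\,|x'(p)|\le3\eta/\sqrt2.$$

**Proof.** See Appendix C.

**Lemma 4.** *Let $T:\mathbb C_+\to\mathbb C^{m\times m}$ be holomorphic and real on $(0,\infty)$, with*
$$\det\big(I+(G-I)T(q)\big)\ne0,\qquad G\in\mathcal S_\varepsilon,\quad q\in\mathbb C_+.$$
*Suppose that $T(p)\to I$ as $p\downarrow p_0\ge0$, and define*
$$x_r(v,p)=\tfrac12\operatorname{tr}\big(W_rU_r(v)^TT(p)U_r(v)\big). \tag{10}$$
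*If $\|v\|=1$ and $|x_r(v,p)-1|\le1/10$ for all $r\in[4]$ and $p\in(p_0,p_1]$, then*
$$p\,|\partial_px_r(v,p)|\le10\varepsilon,\qquad r\in[4],\quad p\in(p_0,p_1].$$

**Proof.** See Appendix D.

**Corollary 1.** *Let $0<a<b$. If matrices of the form (4) have all their eigenvalues, for all $G\in\mathcal S_\varepsilon$, in the closed disc with diameter $[-b,-a]$, then $b/a\ge e^{1/(100\varepsilon)}$.*

**Proof.** The map $q=(p+a)/(p+b)$ takes the exterior of the disc, including $\infty$, onto $\mathbb C_+$. Regard $T$ as a function of $q$. By (9), it satisfies the hypotheses of Lemma 4 with $p_0=a/b$, and it vanishes at $q=1$. Fix a unit vector $v$. There is a first $q_1\in(a/b,1)$ at which $\max_r|x_r(v,q_1)-1|=1/10$. Integrating the bound of Lemma 4 gives $1/10\le10\varepsilon\ln(q_1b/a)\le10\varepsilon\ln(b/a)$. □

**Theorem 1.** *Let $m\ge4$.*

*(a) If $\varepsilon\le1/4$, every smooth regulator for $\mathcal S_\varepsilon$ has stiffness at least $\frac12e^{1/(200\varepsilon)}$.*

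*(b) If $\varepsilon\le10^{-5}$, the order of every smooth regulator for $\mathcal P_\varepsilon$ satisfies*
$$m+n\ge\frac{\lfloor m/4\rfloor}{64000\,\varepsilon}.$$

*In particular, let $c=10^{-8}$ and $\kappa\ge1/c$. The regular polytope $\mathcal P_{100/\kappa}$ has condition number at most $\kappa$, and each of its smooth regulators has order at least $cm\kappa$ and stiffness at least $e^{c\kappa}$.*

**Proof.** The last assertion follows from (a), (b), Lemma 2 and $\lfloor m/4\rfloor\ge m/7$.

**Proof of the stiffness bound**

We may assume $\alpha>0$. Put $a=\alpha/2$ and $b=2\beta^2/\alpha$. Every eigenvalue satisfies
$$|\lambda|^2+(a+b)\operatorname{Re}\lambda+ab\le\beta^2-\alpha^2/2-2\beta^2+\beta^2<0,$$
so it lies in the disc with diameter $[-b,-a]$. Corollary 1 gives $4\beta^2/\alpha^2\ge e^{1/(100\varepsilon)}$.

**Proof of the order bound**

Let $N=m+n$. We construct an operator of rank at most $4N$ whose trace is large and whose norm is small.

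*1) Bounds on the transfer matrix.* By (9), Lemma 4 applies with $p_0=0$. Moreover, $\|T(p)\|<40/\varepsilon$ for $p>0$. Otherwise, choose real unit vectors with $T(p)\xi=\|T(p)\|\zeta$. The matrix $G=I-\xi\zeta^T/\|T(p)\|$ then lies in $\mathcal P_\varepsilon$ and satisfies $(I+(G-I)T(p))\xi=0$, contrary to (9).

The function (10) is a quadratic form in $v$. Write it as $v^TX_r(p)v$ with $X_r(p)$ symmetric. Then
$$X_r(0)=I_k,\qquad X_r(\infty)=0,\qquad\|X_r(p)\|\le41/\varepsilon\quad(p>0). \tag{11}$$
Expanding the trace in (10) and symmetrizing expresses $X_r$ as a sum of four terms. Each term is $T$ or $T^T$, multiplied on both sides by constant matrices. Hence $X_r$ has a strictly proper realization with the $4N\times4N$ state matrix
$$\hat A=\operatorname{diag}\{\mathcal A(I),\mathcal A(I),\mathcal A(I)^T,\mathcal A(I)^T\}.$$

*2) Choice of directions.* Different directions $v$ may leave the range of Lemma 4 at different frequencies, so we select them in turn. Start with $\mathcal V_1=\mathbb R^k$. For $j\in[k]$, let $p_j$ be the least $p>0$ at which
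$$\max_{r\in[4]}\ \max_{v\in\mathcal V_j,\ \|v\|=1}|x_r(v,p)-1|=1/10.$$
It exists by (11). Let $(r_j,v_j)$ attain the maximum, and put $\mathcal V_{j+1}=\mathcal V_j\cap v_j^\perp$. The vectors $v_j$ are orthonormal. Lemma 4 gives
$$|v^TX_r'(p)v|\le10\varepsilon\|v\|^2/p,\qquad v\in\mathcal V_j,\quad0<p\le p_j. \tag{12}$$
There is a set $\mathcal J$ of at least $k/8$ indices that share both the value $r_j=r$ and the sign of $x_r(v_j,p_j)-1$. Define the symmetric matrix
$$Y(p)=\big[v_j^TX_r(p)v_l\big]_{j,l\in\mathcal J}=\hat C(pI-\hat A)^{-1}\hat B.$$

*3) Rank and trace.* Put $\theta=\varepsilon^6$. Let $\Pi(p)$ be the diagonal projection that retains the indices $j\in\mathcal J$ with $p<\theta p_j$. On $L^2((0,\infty);\mathbb R^{\mathcal J})$, let $\mathcal L$ be the integral operator with kernel
$$\begin{aligned}L(p,q)&=\Pi(p)\,\frac{Y(p)-Y(q)}{p-q}\,\Pi(q)\\&=-\Pi(p)\hat C(pI-\hat A)^{-1}\cdot(qI-\hat A)^{-1}\hat B\,\Pi(q).\end{aligned}$$
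Both factors have bounded support, and they are bounded because $\hat A$ has no eigenvalue in $[0,\infty)$. Thus $\operatorname{rank}\mathcal L\le4N$, and
$$\operatorname{tr}\mathcal L=\int_0^\infty\operatorname{tr}L(p,p)\,dp=\sum_{j\in\mathcal J}\big(x_r(v_j,\theta p_j)-1\big).$$
By (12), replacing $\theta p_j$ by $p_j$ changes each summand by at most $60\varepsilon\ln(1/\varepsilon)<1/20$. After this replacement, the summands all equal $1/10$ or all equal $-1/10$. Therefore
$$|\operatorname{tr}\mathcal L|\ge k/160. \tag{13}$$

*4) Norm.* Suppose first that $p<q\le p/\theta$ and $\Pi(p)\ne0$. Let $j$ be the least index retained by $\Pi(p)$. Then $p_j>q$, and all retained vectors lie in $\mathcal V_j$. By (12) and symmetry,
$$\|\Pi(p)Y'(t)\Pi(p)\|\le10\varepsilon/t,\qquad p\le t\le q.$$
We integrate this bound and use $\Pi(q)=\Pi(p)\Pi(q)$. For $q>p/\theta$ we use (11) instead. The result is
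$$\|L(p,q)\|\le\Lambda(p,q):=\begin{cases}\dfrac{10\varepsilon\ln(q/p)}{q-p},&p<q\le p/\theta,\\[2mm]\dfrac{82}{\varepsilon(q-p)},&q>p/\theta.\end{cases}$$
Since $L(q,p)=L(p,q)^T$, the bound also holds for $q<p$ when $\Lambda$ is extended symmetrically. The kernel $\Lambda$ is homogeneous of degree $-1$, so Schur's test with weight $p^{-1/2}$ gives
$$\begin{aligned}\|\mathcal L\|&\le\int_0^\infty\frac{\Lambda(1,t)}{\sqrt t}\,dt\\&\le10\varepsilon\int_0^\infty\frac{\ln t\,dt}{(t-1)\sqrt t}+\frac{164}{\varepsilon}\int_0^\theta\frac{dt}{(1-t)\sqrt t}\\&\le10\pi^2\varepsilon+330\varepsilon^2<100\varepsilon.\end{aligned}$$
Finally, $|\operatorname{tr}\mathcal L|\le\|\mathcal L\|\operatorname{rank}\mathcal L$. With (13), this gives $k/160\le400N\varepsilon$, which is (b). □

**Remark 1.** Some restriction on $m$ is necessary, because a static linear regulator always exists for $m\le2$. This is clear for $m=1$. For $m=2$, reverse one input if necessary so that $\det G>0$ on $\mathcal G$. The orthogonal projection of $\mathcal G$ onto $\operatorname{span}\{I,J\}$ misses zero, since symmetric traceless matrices have nonpositive determinant. Separation gives $K$ in this span with $\operatorname{tr}(GK)<0$ on $\mathcal G$. Since also $\det(GK)>0$, every $GK$ is Hurwitz.

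### B. Calculation of a matching control law

Let $\mathcal G$ satisfy (2). The controller is calculated as follows.

Step 1: Choose any $G_0\in\mathcal G$. Set $\ell=\lceil16\kappa\rceil$ and $\omega_j=2^{j-1}$ for $j\in[\ell]$.

Step 2: With $d(p)=\prod_j(p+\omega_j)$, calculate the polynomial $d_1$ from
$$\tau(p):=\frac1\ell\sum_{j=1}^\ell\frac{\omega_j}{p+\omega_j}=\frac{d_1(p)}{d(p)}.$$

Step 3: Calculate $d_2=(d-d_1)/p$. Since $\tau(0)=1$, this is a monic polynomial of degree $\ell-1$.

Step 4: Realize the proper function $d_1/d_2$ with $\ell-1$ states and characteristic polynomial $d_2$. With one copy per channel, apply
$$u=-G_0^{-1}\,\frac{d_1(p)}{d_2(p)}\,s. \tag{14}$$

**Theorem 2.** *For every regular $\mathcal G$ with $\kappa(\mathcal G)\le\kappa$, controller (14) has order less than $16m\kappa$ and stiffness at most $e^{13\kappa}$. For each constant $G\in\mathcal G$ and each load, its operating point is globally exponentially stable. All closed-loop eigenvalues satisfy*
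$$\tfrac12<|\lambda|<2^\ell,\qquad\operatorname{Re}\lambda<-|\lambda|/\sqrt2. \tag{15}$$

**Proof.** The order is $m(\ell-1)$. The characteristic polynomial is
$$\det\big((d-d_1)I+d_1GG_0^{-1}\big)=\frac{d^m}{\det G_0}\det\big((1-\tau)G_0+\tau G\big). \tag{16}$$
Suppose that $|p|\le1/2$, or $|p|\ge2^\ell$, or $|\arg p|\le3\pi/4$. In each case $|p+\omega_j|\ge\frac12\max\{|p|,\omega_j\}$, so $d(p)\ne0$. If $\omega_j>|p|$, the fraction $\omega_j/(p+\omega_j)$ is within $2|p|/\omega_j$ of 1. Otherwise its modulus is at most $2\omega_j/|p|$.

Let $t\in[0,1]$ be the proportion of indices with $\omega_j>|p|$. Summing two geometric series gives
$$|\tau(p)-t|<8/\ell\le1/(2\kappa).$$
The last matrix in (16) is therefore at distance less than 1 from $(1-t)G_0+tG\in\mathcal G$, and it is nonsingular by (2). This proves (15). The stiffness is at most $2^{\ell+3/2}\le e^{13\kappa}$, because $\ell\le17\kappa$. □

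## IV. Applications

### A. Static boundary layers

The condition of [1] implies $\rho(\bar F)<1$. The next theorem shows that, for smooth static laws, the number 1 cannot be increased, even when the gain set is known to be regular.

**Theorem 3.** *(a) Let $\mathcal G$ be regular, and let its members have the form $M(I+F)Q$ with fixed $M,Q$ and $|[F]_{ij}|\le[\bar F]_{ij}$. If $\rho(\bar F)\le1$, then $u=-(MQ)^{-1}s$ makes (1) exponentially stable for every $G\in\mathcal G$.*

*(b) For every $\delta>0$, there is a regular polytope $\mathcal G$ of $4\times4$ matrices that contains the nominal gain $I$ and has a UBM with $\|\bar F\|\le1+\delta$ for $M=Q=I$, such that:*

1. *For every nonsingular $K$, some $GK$ with $G\in\mathcal G$ has an eigenvalue in $\mathbb C_+$.*
2. *For every locally Lipschitz law $u=g(s)$ and almost every load, each operating point is unstable for some $G\in\mathcal G$.*
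3. *If $g$ is $C^\infty$ near an operating point that is exponentially stable for one gain in $\mathcal G$, then another gain in $\mathcal G$ produces a periodic solution with nonconstant $u$.*

**Proof.** (a) Since $\rho(F)\le\rho(\bar F)\le1$, the eigenvalues of $G(MQ)^{-1}=M(I+F)M^{-1}$ lie in the disc $|\lambda-1|\le1$. They are nonzero, so their real parts are positive.

(b) Take $m=4$ and $\varepsilon=1/5$. There are then four matrices (8), denoted by $G_r$. Identify $\mathbb R^4$ with $\mathbb C^2$ so that $J$ acts as $\mathrm i$. With $P_r=e_re_r^T$,
$$G_r^{-1}=I-P_r-\frac{9}{1+2\mathrm i\sigma_r}P_r.$$
Since $P_1+P_2=P_3+P_4=I$, it follows that
$$\tfrac85I+\sum_{r=1}^4G_r^{-1}=0. \tag{17}$$

Let $K$ be a real nonsingular $4\times4$ matrix, and suppose that no $GK$ with $G\in\mathcal P_{1/5}$ has an eigenvalue in $\mathbb C_+$. The real matrices $K^{-1}$ and $(G_rK)^{-1}$ then have nonpositive traces, and (17) forces these traces to vanish. Hence the spectrum of $K$ is purely imaginary, and $\operatorname{tr}K=0$. For small $t>0$, the gain $G=I+tK^T$ lies in $\mathcal P_{1/5}$ and has $\operatorname{tr}(GK)>0$. This is a contradiction.

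Now let $\mathcal G$ be the convex hull of $I$ and $(\delta/8)\mathcal P_{1/5}$. Each member is a positive multiple of a member of $\mathcal P_{1/5}$, so $\mathcal G$ is regular. It contains a positive multiple of $\mathcal P_{1/5}$, so it has property 1. The entries of the matrices in $\mathcal P_{1/5}$ have modulus at most 2. Thus $\bar F=I+(\delta/4)\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the all-ones vector, is a UBM of norm $1+\delta$.

By Rademacher's theorem and the area formula, for almost every $w$ a locally Lipschitz $g$ has a nonsingular derivative at every point of $g^{-1}(w)$. Property 2 then follows from property 1 and instability by linearization. Property 3 follows from property 1 and Lemma 1. □

**Remark 2.** On this polytope, the Hurwitz hypothesis of [2] fails and the inequalities of [3] are infeasible, although (5) provides an SMC.

### B. Sampled control of an unstable plant

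Consider $\dot s=\gamma s+Gu$ with $\gamma>0$, under a zero-order hold of period $h$. With a time-invariant digital controller, the loop is
$$s^+=as+bGu,\qquad z^+=f(s,z),\qquad u=g(s,z), \tag{18}$$
where $a=e^{\gamma h}$, $b=(a-1)/\gamma$, and $f,g$ vanish at the origin.

**Theorem 4.** *(a) Let $\mathcal G$ be regular with $\kappa(\mathcal G)\le\kappa$. If $\gamma h\le1/(3\kappa^2)$, one continuous static law makes (18) globally exponentially stable for all $G\in\mathcal G$. If $\gamma h\le e^{-15\kappa}$, one linear controller does so.*

*(b) Let $m\ge4$, $\kappa\ge400$ and $\mathcal G=\mathcal P_{100/\kappa}$. Suppose that a controller of any order is differentiable at the origin and makes the origin Lyapunov stable for every constant $G\in\mathcal G$. Then*
$$\tanh(\gamma h/2)\le e^{-\kappa/10^4}.$$

**Proof.** The Jacobians of the loops (18) are exactly the matrices $aI+\mathcal A(G)$ with $\mathcal A(G)$ of the form (4).

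(a) Assume (2) and take $u=\nu(s)/(b\kappa^2)$. By (5),
$$\|s^+\|\le\big(a-1+\sqrt{1-\kappa^{-2}}\big)\|s\|.$$
The factor is less than 1 when $\gamma h\le1/(3\kappa^2)$.

For the linear controller, take $\mathcal A(G)$ from Theorem 2 and realize $aI+2^{-\ell}\mathcal A(G)$. With $t=2^{-\ell}|\lambda|$, (15) gives
$$|a+2^{-\ell}\lambda|^2\le a^2-\sqrt2\,t+t^2<a^2-2^{-\ell}/5.$$
The right side is at most 1 when $\gamma h\le e^{-15\kappa}$.

(b) Lyapunov stability places the eigenvalues of $aI+\mathcal A(G)$ in the closed unit disc. Those of $\mathcal A(G)$ then lie in the disc with diameter $[-(a+1),-(a-1)]$. Since $(a-1)/(a+1)=\tanh(\gamma h/2)$, Corollary 1 gives the claim. □

## V. Conclusion

Every compact convex set of nonsingular gains admits a sliding mode, but a smooth static law that stabilizes all constant gains is guaranteed only up to the threshold 1 of [1]. Beyond it, for at least four inputs and large $\kappa$, smooth time-invariant regulation costs $\Theta(m\kappa)$ states and stiffness $e^{\Theta(\kappa)}$ in the worst case. The continuous controller (6) avoids both costs, so they are caused by differentiability at the operating point. The case of three inputs and the best constants remain open.

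## Appendix A

**Proof of Lemma 1**

We use the following local consequence of the Hopf bifurcation theorem of Chow, Mallet-Paret and Yorke [12], which allows multiple and resonant eigenvalues.

*Let $\dot\xi=\Phi(\xi,t)$ be $C^\infty$ in the state $\xi$ and the parameter $t$, with $\Phi(0,t)=0$. Suppose that the Jacobian at $\xi=0$ is nonsingular at $t_0$, has no imaginary eigenvalue for $t\ne t_0$ near $t_0$, and has different numbers of eigenvalues in $\mathbb C_+$ on the two sides of $t_0$. Then nonconstant periodic orbits exist arbitrarily near $\xi=0$, at parameters arbitrarily near $t_0$.*

All the matrices $\mathcal A(G)=\operatorname{diag}\{GG_*^{-1},I\}\mathcal A(G_*)$ are nonsingular. Hence, by hypothesis, some $\mathcal A(G')$ has an eigenvalue in $\mathbb C_+$. Put $\mathcal A_t=\mathcal A((1-t)G_*+tG')$.

The polynomial $\det(\mathcal A_t\otimes I+I\otimes\mathcal A_t)$ is nonzero at $t=0$, and it vanishes whenever $\mathcal A_t$ has an imaginary eigenvalue. There are thus finitely many such $t$. The number of eigenvalues in $\mathbb C_+$ is zero near $t=0$ and positive near $t=1$, so the theorem applies at some $t_0\in(0,1)$.

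Choose one of the periodic orbits, with parameter in $(0,1)$, inside the region of attraction that the operating point has for $G_*$. If $u$ were constant on it, periodicity of $s$ would force $u=w$. The orbit would then also be a periodic orbit for $G_*$, which is impossible in that region. □

## Appendix B

**Proof of Lemma 2**

Every $G\in\mathcal S_\varepsilon$ is block diagonal with the identity on the last $m-4k$ coordinates, so we may assume $m=4k$. Identify $\mathbb R^{4k}$ with $\mathbb C^2\otimes\mathbb C^k$, with $J$ acting as $\mathrm i$. Then
$$G_r(v)=I-\tfrac{10}{9}(1+\mathrm i\sigma_r\varepsilon)\,e_re_r^T\otimes vv^T.$$
This matrix is normal, with eigenvalues $1$ and $-(1+10\mathrm i\sigma_r\varepsilon)/9$. Hence $\|G\|\le1$ on $\mathcal S_\varepsilon$.

Fix a unit vector $\xi=(\xi_1,\xi_2)\in\mathbb C^k\times\mathbb C^k$. Let $a_\pm$ be the maximum of $\xi^*(e_re_r^T\otimes I)\xi$ over the indices with $\sigma_r=\pm1$. Explicitly,
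$$2a_+=1+\big|\|\xi_1\|^2-\|\xi_2\|^2\big|,\qquad2a_-=1+|2\operatorname{Re}\xi_1^*\xi_2|.$$
The squares of the two absolute values sum to at most 1, so $a_++a_-\le1+1/\sqrt2$.

Write $G$ as a convex combination of the generators. Let $t_\pm$ be the total weight of the matrices $G_r(v)$ with $\sigma_r=\pm1$, so that $t_++t_-\le1$. Then
$$\xi^*G\xi=1-\tfrac{10}{9}(b_++b_-)-\tfrac{10}{9}\mathrm i\varepsilon(b_+-b_-)$$
for some $0\le b_\pm\le t_\pm a_\pm$. In particular,
$$\min\{b_+,b_-\}\le\sqrt{t_+t_-a_+a_-}\le(1+1/\sqrt2)/4.$$
It follows that
$$\begin{aligned}\sqrt{1+\varepsilon^{-2}}\,|\xi^*G\xi|&\ge|\operatorname{Re}\xi^*G\xi|+\varepsilon^{-1}|\operatorname{Im}\xi^*G\xi|\\&\ge1-\tfrac{20}{9}\min\{b_+,b_-\}>0.0516.\end{aligned}$$
For $\varepsilon\le1/4$, this gives $\|G\xi\|\ge\varepsilon/20$. All singular values of the members of $\mathcal P_\varepsilon$ therefore lie in $[\varepsilon/80,\,1+3\varepsilon/80]$, which proves the last assertion. □

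## Appendix C

**Proof of Lemma 3**

If the eigenvalues of the real matrix $Z(p)$ were real, the larger would be at least $x(p)\ge9/10$. They are therefore $x(p)\pm\mathrm i\eta$ with $\eta>0$.

Let $\lambda(q)$ be the local eigenvalue branch with $\lambda(p)=x(p)-\mathrm i\eta$. Put $\mu(q)=\sqrt{9/10-\lambda(q)}$, using the principal root, and write $\mu(p)=a+\mathrm ib$. Then $2ab=\eta$ and $b^2-a^2=x(p)-9/10\ge0$. Hence $b\ge a>0$.

By the spectral hypothesis, the principal matrix root $\sqrt{(9/10)I-Z(q)}$ is holomorphic on all of $\mathbb C_+$, and its eigenvalues lie in $\mathbb C_+$. Consequently,
$$H(q)=\operatorname{tr}\Big[\big(\sqrt{(9/10)I-Z(q)}-\mathrm ibI\big)^{-1}\Big]$$
maps $\mathbb C_+$ holomorphically into itself. The Schwarz–Pick lemma gives $p|H'(p)|\le\operatorname{Re}H(p)$.

For real $q$ near $p$, we have $H=(\mu-\mathrm ib)^{-1}+(\bar\mu-\mathrm ib)^{-1}$. Therefore
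$$\operatorname{Re}H(p)=\frac1a+\frac{a}{a^2+4b^2}\le\frac{6}{5a},$$
$$|H'(p)|\ge|\mu'(p)|\Big(\frac1{a^2}-\frac1{a^2+4b^2}\Big)\ge\frac{4|\mu'(p)|}{5a^2}.$$
It follows that $p|\mu'(p)|\le3a/2$, and so
$$p|x'(p)|\le p|\lambda'(p)|=2p|\mu(p)||\mu'(p)|\le3\sqrt2\,ab=3\eta/\sqrt2.\qquad\square$$

## Appendix D

**Proof of Lemma 4**

Omit the argument $v$, and let $Z_r=W_rU_r^TTU_r$. Apply the determinant hypothesis on the segment from $I$ to $G_r(v)$. By Sylvester's determinant identity,
$$\det\big(I_2-\tfrac{10}{9}tZ_r(q)\big)\ne0,\qquad0\le t\le1,\quad q\in\mathbb C_+.$$
Thus $Z_r(q)$ has no eigenvalue in $[9/10,\infty)$. For $p\in(p_0,p_1]$, Lemma 3 gives eigenvalues $x_r\pm\mathrm i\eta_r$ with $\eta_r>0$ and $p|x_r'|\le3\eta_r/\sqrt2$.

On this interval, write $Z_r=x_rI+y_rJ+S_r$ with $S_r$ symmetric and traceless. Then
$$0<\eta_r^2=\det(y_rJ+S_r)=y_r^2+\det S_r\le y_r^2,$$
so $y_r$ never vanishes. Since $y_r\to\sigma_r\varepsilon$ as $p\downarrow p_0$, we obtain $\sigma_ry_r\ge\eta_r$.

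The compression $U_r^TTU_r$ depends linearly on $e_re_r^T$. Hence (7) gives
$$0=(1+\varepsilon^2)\sum_r\sigma_rU_r^TTU_r=\sum_r\sigma_r(I-\sigma_r\varepsilon J)Z_r.$$
Each $JS_r$ is symmetric, so the skew-symmetric part of this identity reads $\sum_r\sigma_ry_r=\varepsilon\sum_rx_r$. Consequently,
$$\sum_r\eta_r\le\varepsilon\sum_rx_r\le4.4\,\varepsilon,$$
and $p|x_r'|\le(3/\sqrt2)\,4.4\,\varepsilon<10\varepsilon$. □
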